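# Logit Distance Bounds Neuron-Level Similarity in Every Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two softmax models with close logits have linearly similar last-layer representations (Nielsen et al., 2026). We ask what close logits imply for the layers underneath. We consider deep networks on Gaussian inputs whose weights have bounded operator norm and in which single neurons have little influence on one another. For any two such networks, every influential neuron that has no highly correlated counterpart makes its own additive contribution to the squared logit distance. The networks may differ in depth, width, connectivity and activation function, and their weights may depend on each other arbitrarily. For ReLU networks with many labels, a relative logit error $\varepsilon$ forces the neurons of all layers to be matched with mean correlation $1-O(\varepsilon^{4/3})$, up to a term that vanishes with the influence between neurons. The exponent is optimal, and the constants do not depend on the width, the input dimension or the number of labels. Consequently, multilayer perceptrons of equal shape agree layer by layer up to signed permutations, and a shallower student cannot match its teacher. The proof rests on a Gaussian equivalence theorem for deep networks with deterministic weights.

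## 1 Introduction

Most questions about representational similarity concern hidden layers. Studies of convergent learning ask whether different networks contain the same neurons (Li et al., 2016; Gurnee et al., 2024), and similarity indices are used to find corresponding layers (Kornblith et al., 2019).

Identifiability theory for softmax models has concentrated on the last layer. Equal output distributions give embeddings that agree up to a linear map (Khemakhem et al., 2020; Roeder et al., 2021). This conclusion is unstable under the KL divergence (Nielsen et al., 2025), but Nielsen et al. (2026) prove that it is stable under the logit distance. Their argument uses that the logits are linear in the embedding, so it does not pass through a nonlinearity.

For deeper layers, exact identifiability is known under genericity conditions (Fefferman, 1994; Phuong & Lampert, 2020). Those proofs read off singularities of the network function, which a small mean squared error need not preserve. In general, close functions need not have close parameters (Petersen et al., 2021).

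We show that a small *constant* relative logit error already determines almost every neuron in every layer, however wide the networks are. Besides Gaussian inputs and norm bounds, we need one structural condition, imposed on each network separately: the influence of one neuron on another must typically be small. Random networks satisfy it, and without it the conclusion fails even for identical logits. To our knowledge, this is the first stability bound for all hidden layers of a deep nonlinear network with constants independent of the width.

Our contributions are the following:

- We prove that, for the purpose of computing logit distances, such a deep network acts as a one-hidden-layer network containing the neurons of all its layers (§3.1).
- We deduce that the logit distance bounds the number of neurons without a counterpart, for arbitrary Lipschitz activations (§3.2).
- We obtain the optimal matching rate for ReLU networks (§3.3) and show that the structural condition cannot be dropped (§3.4).
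- We derive layerwise guarantees, including for Procrustes distance and CKA, and a depth lower bound for distillation (§4).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_4^4=\sum_{i,l}X_{il}^4$.

**Model class.** A model predicts $\mathrm{softmax}(u(x))$ from centered logits $u(x)\in\mathbb R^k$. Inputs are distributed as $x\sim\mathcal N(0,I_d)$; any other mean and covariance can be absorbed into the weights. We compare a teacher with a student, whose quantities carry a prime. The logit distance of Nielsen et al. (2026) is
$$d_{\rm logit}^2=\mathbb E|u(x)-u'(x)|^2 .$$

The logits are computed by a feedforward network. We collect the preactivations of **all** its neurons in one vector $z$:
$$z=Wx+A\,\sigma(z)+b,\qquad u=W_{\rm out}x+V\sigma(z)+b_{\rm out}.$$
Here $\sigma(z)_i=\sigma_i(z_i)$ with $\sigma_i$ Lipschitz, and $A_{il}=0$ unless neuron $l$ lies in an earlier layer than neuron $i$. This includes multilayer perceptrons (MLPs) and residual networks.

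Constant neurons are discarded. By shifting and rescaling the others, we assume that $\mathbb Ez_i=0$, $\mathbb Ez_i^2=1$, and $\sigma_i$ is 1-Lipschitz. A ReLU neuron then has $\sigma_i(s)=(s-\beta_i)_+$ for a threshold $\beta_i$.

**Virtual weights.** We split each activation into its linear regression on the preactivation and a residual:
$$\mu_i=\mathbb E[z_i\sigma_i(z_i)]\in[-1,1],\qquad \varphi_i(s)=\sigma_i(s)-\mathbb E\sigma_i(z_i)-\mu_is .$$
Thus $\varphi_i$ is 2-Lipschitz and $\mathbb E\varphi_i(z_i)=\mathbb E[z_i\varphi_i(z_i)]=0$. With $D=\mathrm{diag}(\mu)$, set
$$U=(I-AD)^{-1}W,\qquad M=(I-AD)^{-1}A,\qquad B=V(I+DM).$$
Substitution gives the exact representation
$$z=Ux+M\varphi(z),\qquad u=\text{(affine function of }x)+B\varphi(z). \tag{1}$$
The entry $M_{il}$ is the effect of neuron $l$ on neuron $i$ through the linearized network. The column $B_j$ is the effect of neuron $j$ on the logits. Borrowing a term from Elhage et al. (2021), we call these *virtual weights*.

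**Assumption 2.1 (Diffuse network).** Fix $n,L\ge1$, $\Lambda\ge2$ and $\delta\in[0,1]$. A network is *diffuse* if it has at most $n$ neurons in at most $L$ layers, and
$$\|U\|,\ \|M\|,\ \|B\|\le\Lambda,\qquad \|M\|_4^4\le\delta n .$$

Bounds on $\|W\|,\|A\|,\|V\|$ imply the first condition for a suitable $\Lambda$. The second holds with $\delta=\Lambda^2\max M_{il}^2$, and it also tolerates large entries in a small fraction of the rows. Both logit maps may first be multiplied by a common constant to normalize $\|B\|$ and $\|B'\|$. In this scale, $d_{\rm logit}^2/n$ plays the role of a relative squared error.

Throughout, $C$ and $c$ are positive constants that depend only on $L$ and $\Lambda$ and may change from line to line. We set
$$\delta_*=\delta^{\,2^{-L-6}},\qquad \varepsilon^2=\frac{d_{\rm logit}^2}{n}+\delta_* .$$

## 3 The Logit Distance and the Similarity of Hidden Layers

### 3.1 Diffuse Deep Networks Act as Shallow Ones

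In (1), deep preactivations are complicated functions of earlier ones. Our first result says that only their covariance matters.

**Theorem 3.1.** *For a diffuse network, let $\zeta\sim\mathcal N(0,\operatorname{Cov}z)$. Then*
$$\Big|\min_{P,v}\mathbb E|u(x)-Px-v|^2-\operatorname{tr}\operatorname{Cov}\big(B\varphi(\zeta)\big)\Big|\le C\delta_*n .$$

The proof is in App. C. We first show that typical pairs of neurons are nearly Gaussian. This alone is not enough, because there are $n^2$ pairs and the total error must be $o(n)$. The main step uses the absence of a linear part in $\varphi_i$ to show that weakly coupled pairs contribute little in total.

No randomness of the weights is used. We can therefore apply the theorem to a teacher and a student placed side by side, even when the student was fitted to the teacher.

### 3.2 Logit Distance Bounds the Number of Isolated Neurons

Let $\hat\sigma_i(q)$ be the coefficients of $\sigma_i$ in the orthonormal Hermite basis. For an integer $Q\ge2$, define
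$$T_i(Q)=\sum_{q\ge Q}\hat\sigma_i(q)^2,\qquad T(Q)=\max_iT_i(Q)\le1,$$
where the maximum runs over the neurons of both networks.

**Definition 3.2.** A neuron is *$r$-isolated* if its preactivation has absolute correlation at most $r$ with that of every other neuron in either network.

**Theorem 3.3.** *Let the teacher and the student be diffuse. For every $r\in(0,1)$, every $Q\ge2$ and every set $\mathcal J$ of $r$-isolated neurons,*
$$\sum_{j\in\mathcal J}|B_j|^2\,T_j(Q)\;\le\;d_{\rm logit}^2+C\big(r^{Q-2}T(Q)+\delta_*\big)\,n .$$

The proof is in App. D.1. In words, the remaining neurons cannot cancel the high-degree part of an isolated neuron, regardless of the layers in which they lie.

Suppose that the neurons of $\mathcal J$ have $|B_j|\ge1/\Lambda$ and share a standardized activation that does not extend to an entire function, such as ReLU, tanh, softplus or SiLU. Then $\inf_Qr^Q/T_j(Q)=0$, since exponentially decaying Hermite coefficients would give an entire extension by Mehler's formula. Hence, for every $r<1$, the fraction $|\mathcal J|/n$ tends to zero with $\varepsilon$. The student may use any Lipschitz activation.

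### 3.3 Logit Distance Bounds the Mean Correlation of ReLU Neurons

Dead neurons, neurons without effect, and duplicates that cancel each other cannot be recovered from the logits. The following definition excludes them.

**Definition 3.4.** A ReLU neuron $j$ of the teacher is *salient* if $|\beta_j|\le\Lambda$, $|B_j|\ge1/\Lambda$, and $|\mathbb Ez_jz_l|\le1-1/\Lambda$ for every other teacher neuron $l$.

Let $\rho_j=\max_i|\mathbb Ez_jz_i'|$ be the best correlation of neuron $j$ with a student neuron, with $\rho_j=0$ if the student has none. A *partial signed permutation* is a matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry per row and column.

**Theorem 3.5.** *Let the teacher and the student be diffuse ReLU networks, and let $\mathcal J$ be any set of salient teacher neurons, taken from any layers. Then*
$$\sum_{j\in\mathcal J}(1-\rho_j)\le C\varepsilon^{4/3}n .$$
*Moreover, there is a partial signed permutation $\Pi$ with $\mathbb E|z_{\mathcal J}-\Pi z'|^2\le C\varepsilon^{4/3}n$.*

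The proof is in App. D.2. When a constant fraction of the $n$ neurons is salient, their mean correlation with the student is $1-O(\varepsilon^{4/3})$. Nothing is assumed about salience or minimality of the student.

Since $\sum_j|B_j|^2\le k\Lambda^2$, this situation requires $k\ge cn$. The abundance of labels, which Nielsen et al. (2026) use to identify the last layer, here gives access to all layers. We do not need $k\ge n$, so $B$ need not be injective.

### 3.4 Examples and Sharpness

**Proposition 3.6.** *Consider a ReLU MLP on $\mathbb R^w$ with $L$ layers of width $w$. Let its weight matrices be independent and Haar orthogonal, let its biases center the preactivations, and let its logits be an isometric image of the last layer. With probability tending to one as $w\to\infty$, it is diffuse with $n=Lw$, $\Lambda=\Lambda(L)$ and $\delta=O(\log w/w)$, and all its neurons are salient.*

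**Proposition 3.7.** *(a) The exponent $4/3$ in Thm. 3.5 cannot be increased. (b) The condition on $\|M\|_4$ cannot be dropped. There are arbitrarily wide pairs of ReLU networks with $L=2$, bounded $\Lambda$ and $d_{\rm logit}=0$, in which every teacher neuron is salient and has $\rho_j=1/\sqrt2$.*

Both proofs are in App. E.

## 4 Applications: Distillation and Interpretability

**Knowledge distillation.** Thm. 3.5 does not say where in the student a matching neuron lies. Applying it repeatedly, with preactivations in place of logits, recovers the layer structure.

**Corollary 4.1.** *Let the teacher be a diffuse ReLU MLP with $L$ layers of width $w=n/L$, all of whose neurons are salient. Let the student be a diffuse ReLU network.*

*(a) If the student has fewer than $L$ layers, then $\varepsilon\ge c$.*

*(b) If the student has $L$ layers of width $w$, then for every layer $\ell$ there is a signed permutation $\Pi_\ell$ such that*
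$$\tfrac1w\,\mathbb E|z^\ell-\Pi_\ell z'^{\,\ell}|^2\le C\varepsilon^c .$$
*The linear CKA of $z^\ell$ and $z'^{\,\ell}$ is at least $1-C\varepsilon^c$.*

The proof is in App. F. Within the diffuse class, accurate logit matching therefore achieves what feature-matching losses aim for, without access to the teacher's features. Since $\Pi_\ell$ is orthogonal, part (b) also bounds the Procrustes distance. Nielsen et al. (2026, App. A) ask whether guarantees like theirs exist for Procrustes alignment and CKA. Part (b) gives a positive answer for the standardized preactivations of these networks.

**Interpretable properties.** Let $h$ be a hidden state of the teacher, such as a residual stream. Suppose that it is read by salient neurons through $z_{\mathcal J}=W_hh+b_h$, with $|W_hv|\ge|v|/\Lambda$ for all $v$. By Thm. 3.5, the affine probe $W_h^+(\Pi z'-b_h)$ recovers $h$ from the student with mean squared error at most $C\varepsilon^{4/3}n$. Linear decodability thus transfers from intermediate layers, on average over directions.

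## 5 Discussion and Conclusion

**Limitations.**

1. Inputs are Gaussian. Inputs produced from a Gaussian by a generator network are covered by prepending the generator to both models, provided the composite networks are diffuse. Arbitrary data are not covered.
2. The constants grow quickly with depth, and $\delta_*$ decays slowly. The results describe wide networks of fixed depth and are not numerical certificates.
3. The conclusions are averages over neurons and require a number of labels proportional to $n$.
4. Attention and multiplicative gates are outside our class. For entire activations such as GELU, Thm. 3.3 holds but need not force correlations close to one.
5. We have not tested whether trained networks are diffuse. The condition can be checked from the weights and the activation statistics.

**Universality of neurons.** Gurnee et al. (2024) find that independently trained language models share few neurons. Within our class, Thm. 3.5 shows that such a failure of universality is always visible in the logits. Networks that differ in a constant fraction of their salient neurons must have $\varepsilon\ge c$.

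**Conclusion.** For wide diffuse networks, the logit distance controls every layer, down to individual neurons, with constants independent of the width. The main open problems are the case of few labels and the extension to attention.

## A Additional Related Work

**Approximate identifiability below the last layer.** Zhou et al. (2021) show that small loss forces neuron matching in certain networks with one hidden layer. The cubic relation between angle and squared error behind Prop. 3.7(a) appears there. Tian (2020) proves specialization of student neurons in the lowest layer of a deep network. Fiedler et al. (2023) recover products of weight matrices from Hessians of smooth deep networks, using the expansion that appears in (2) below. Nelson et al. (2026) obtain near-identifiability of intermediate representations, with an error governed by the bi-Lipschitz distortion of the layers above them.

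**Gaussian equivalence.** Splitting an activation into a linear part and a residual is standard in this literature (Goldt et al., 2022). Deep versions have been conjectured or proved in various forms for random weights (Cui et al., 2023; Schröder et al., 2024). Barbier et al. (2025) use the replica method to study specialization in deep teacher–student models. Thm. 3.1 differs in that it holds for deterministic weights and allows strong correlations between neurons in arbitrary layers. Lemma C.2 is an instance of the second-order Poincaré method (Chatterjee, 2009; Nourdin & Peccati, 2012).

## B Definitions and Background Material

Let $x,x'$ be independent standard Gaussian vectors and let $x_t=tx+\sqrt{1-t^2}\,x'$. We use the following standard facts (Pisier, 1986; Nourdin & Peccati, 2012).

- **(G1)** For Lipschitz $F$, we have $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ and $\mathbb E(F-\mathbb EF)^4\le C\,\mathbb E|\nabla F|^4$, with $C$ absolute.
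- **(G2)** For $F_1,F_2$ with square-integrable gradients, $\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\langle\nabla F_1(x),\nabla F_2(x_t)\rangle\,dt$.
- **(G3)** For standard normals $\xi_1,\xi_2$ that are jointly Gaussian with correlation $\gamma$, we have $\operatorname{Cov}(\psi_1(\xi_1),\psi_2(\xi_2))=\sum_{q\ge1}\hat\psi_1(q)\hat\psi_2(q)\gamma^q$.

Let $\circ$ denote the entrywise product. Every row and column of a matrix $X$ has norm at most $\|X\|$. Hence $\|X\circ X\|\le\|X\|^2$, and $\|X\|_4^4\le n\|X\|^4$ if $X$ has at most $n$ rows.

In a diffuse network, the map $x\mapsto z$ is $C$-Lipschitz. So (G1) gives $\|\operatorname{Cov}z\|\le C$.

## C Proof of Theorem 3.1

### C.1 Smooth Centered Networks

In this subsection, $z=Ux+M\varphi(z)$ with $U,M$ as in Asm. 2.1. The $z_i$ need not have unit variance. Instead, for some $K\ge1$, the $\varphi_i$ are smooth and satisfy
$$|\dot\varphi_i|\le4,\qquad|\ddot\varphi_i|\le K,\qquad|\varphi_i^{(3)}|\le K^2,\qquad\mathbb E\varphi_i(z_i)=\mathbb E\dot\varphi_i(z_i)=0 .$$
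Dots denote derivatives, evaluated at $z_i$ when no argument is shown. Constants $C$ do not depend on $K$. Note that $\mathbb Ez=0$.

Define the following matrices, which depend on $x$:
$$a=\mathrm{diag}(\dot\varphi),\qquad G=(I-Ma)^{-1}U,\qquad S=(I-Ma)^{-1}M=M+MaS .$$
The rows of $G$ are $G_i=\nabla z_i$, and $S_{il}=0$ unless $l$ lies in an earlier layer than $i$. Since $(Ma)^L=0$, we have $\|G\|,\|S\|\le C$ everywhere. Differentiating gives
$$\nabla^2z_i=\sum_lS_{il}\,\ddot\varphi_l\,G_lG_l^\top,\qquad\nabla S_{il}=\sum_sS_{is}\,\ddot\varphi_s\,S_{sl}\,G_s . \tag{2}$$
In particular, $\|\nabla^2z_i\|\le CK\max_l|S_{il}|$. Set
$$\kappa_i^2=\mathbb E\max_lS_{il}^2,\qquad\chi_\ell=\frac1n\sum_{\mathrm{layer}(i)\le\ell}\ \sum_l\mathbb ES_{il}^4\le C .$$
By Cauchy–Schwarz, $\sum_{\mathrm{layer}(i)\le\ell}\kappa_i^2\le n\sqrt{\chi_\ell}$.

**Lemma C.1.** *Let $X$ be a deterministic square matrix with $\|X\|\le C$ whose columns vanish outside layers $1,\dots,\ell$. Then $\mathbb E\|XaS\|_4^4\le CK^4n\sqrt{\chi_\ell}$.*

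*Proof.* Put $Y=XaS$. We bound its fluctuation and its mean separately. By (2),
$$\nabla Y_{il}=\sum_s(X+Y)_{is}\,\ddot\varphi_s\,S_{sl}\,G_s ,$$
and only indices $s$ in layers $\le\ell$ contribute. Let $\tilde S$ be $S$ with all other rows set to zero, and let $Z=(X+Y)\circ(X+Y)$. Then $\|Z\|\le C$ and
$$|\nabla Y_{il}|^2\le CK^2\,[Z(\tilde S\circ\tilde S)]_{il}.$$
By (G1),
$$\mathbb E\|Y-\mathbb EY\|_4^4\le CK^4\,\mathbb E\|Z(\tilde S\circ\tilde S)\|_F^2\le CK^4n\chi_\ell .$$

Next, $\mathbb EY=X\Omega$, where row $s$ of $\Omega$ is $\mathbb E[\dot\varphi_sS_s]$. For a unit vector $v$, (2) gives
$$\nabla\langle S_s,v\rangle=\sum_lS_{sl}\,\ddot\varphi_l\,(Sv)_l\,G_l,$$
which has norm at most $CK\max_l|S_{sl}|$. Because $\mathbb E\dot\varphi_s=0$,
$$\langle\Omega_s,v\rangle=\operatorname{Cov}(\dot\varphi_s,\langle S_s,v\rangle)\le CK\kappa_s .$$
So $|\Omega_s|\le CK\kappa_s$. The entries of $\mathbb EY$ are bounded by $C$, and therefore
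$$\|\mathbb EY\|_4^4\le C\|X\Omega\|_F^2\le CK^2n\sqrt{\chi_\ell}.\qquad\square$$

Apply the lemma to the rows of $M$ in layers $\le\ell+1$. Since $S=M+MaS$, we get
$$\chi_{\ell+1}\le C\delta+CK^4\sqrt{\chi_\ell}.$$
As $\chi_1=0$, induction gives $\chi_\ell\le CK^8\delta^{2^{-\ell}}$. With $\eta=\sqrt{\chi_L}$, we record
$$\eta\le C\min\{1,\,K^4\delta^{2^{-L-1}}\},\qquad\sum_i\kappa_i^2\le\eta n,\qquad\sum_i\kappa_i\le\sqrt\eta\,n . \tag{3}$$

Let $\Gamma=\operatorname{Cov}z$, and let $\zeta\sim\mathcal N(0,\Gamma)$ be independent of $x$. Define
$$\tau_{ij}(x)=\int_0^1\mathbb E\big[\langle G_i(x_t),G_j(x)\rangle\mid x\big]\,dt .$$
By (G2), $\mathbb E\tau_{ij}=\Gamma_{ij}$ and
$$\mathbb E[z_i\Psi(z)]=\sum_j\mathbb E[\tau_{ij}\,\partial_j\Psi(z)] . \tag{4}$$

**Lemma C.2.** *We have $\operatorname{Var}\tau_{ij}\le CK^2(\kappa_i^2+\kappa_j^2)$. If $\Psi:\mathbb R^2\to\mathbb R$ satisfies $\|\nabla^2\Psi(y)\|\le H(1+|y|)$, then*
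$$|\mathbb E\Psi(z_i,z_j)-\mathbb E\Psi(\zeta_i,\zeta_j)|\le CHK(\kappa_i+\kappa_j).$$

*Proof.* The gradient of $\langle G_i(x_t),G_j(x)\rangle$ in $(x,x')$ has norm at most $C\|\nabla^2z_i(x_t)\|+C\|\nabla^2z_j(x)\|$. The variance bound follows from (G1) and Jensen's inequality.

For the second claim, let $y_t=\sqrt t\,(z_i,z_j)+\sqrt{1-t}\,(\zeta_i,\zeta_j)$, and write $i_1=i$, $i_2=j$. By (4) and Gaussian integration by parts,
$$\frac{d}{dt}\mathbb E\Psi(y_t)=\frac12\sum_{l,s=1}^2\mathbb E\big[(\tau_{i_li_s}-\Gamma_{i_li_s})\,\partial_l\partial_s\Psi(y_t)\big].$$
Apply Cauchy–Schwarz, using $\mathbb E|y_t|^2\le C$, and integrate over $t$. $\square$

Let $\Delta=\operatorname{Cov}\varphi(z)-\operatorname{Cov}\varphi(\zeta)$ and $m_i=\mathbb E\dot\varphi_i(\zeta_i)$. By (G1), $\|\Delta\|\le C$. Also $|\varphi_i(0)|\le C$, because $\varphi_i(z_i)$ is centered. Applying Lemma C.2 to $\varphi_i(y_1)\varphi_j(y_2)$, to $\varphi_i$ and to $\dot\varphi_i$ gives
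$$|\Delta_{ij}|\le CK^2(\kappa_i+\kappa_j),\qquad|m_i|\le CK^3\kappa_i . \tag{5}$$
Summing the squares of these entrywise bounds would lose a factor of $n$. The next lemma avoids this loss.

**Lemma C.3.** $\|\Delta\|_F^2\le CK^4\eta^{1/4}n$.

*Proof.* We bound the two terms of
$$\|\Delta\|_F^2=\langle\Delta,\operatorname{Cov}\varphi(z)\rangle-\langle\Delta,\operatorname{Cov}\varphi(\zeta)\rangle .$$

*The Gaussian term.* Two applications of (G2) give
$$|\operatorname{Cov}(\varphi_i(\zeta_i),\varphi_j(\zeta_j))-m_im_j\Gamma_{ij}|\le K^2\Gamma_{ij}^2 .$$
We have $|m_j|\le4$, $\sum_j|\Delta_{ij}\Gamma_{ij}|\le C$ and $\sum_j\Gamma_{ij}^2\le C$. Hence (5) and (3) yield
$$|\langle\Delta,\operatorname{Cov}\varphi(\zeta)\rangle|\le C\sum_i|m_i|+CK^4\sum_i\kappa_i\le CK^4\sqrt\eta\,n .$$

*The network term.* This term equals $\sum_i\operatorname{Cov}(\varphi_i(z_i),F_i)$, where $F_i=\sum_j\Delta_{ij}\varphi_j(z_j)$. We have $|\nabla F_i|\le C$. With $Y=\Delta aS$, (2) gives
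$$\nabla^2F_i=\sum_l(\Delta+Y)_{il}\,\ddot\varphi_l\,G_lG_l^\top .$$
Put $\xi_{i,t}=\langle G_i(x),\nabla F_i(x_t)\rangle$. By (G2) and $\mathbb E\dot\varphi_i=0$,
$$|\operatorname{Cov}(\varphi_i(z_i),F_i)|=\Big|\int_0^1\mathbb E[\dot\varphi_i(z_i(x))\,\xi_{i,t}]\,dt\Big|\le4\int_0^1\sqrt{\operatorname{Var}\xi_{i,t}}\;dt . \tag{6}$$

Let $R=G(x)G(x_t)^\top$, so that $\|R\|\le C$. Applying (G1) in $(x,x')$,
$$\begin{aligned}\operatorname{Var}\xi_{i,t}&\le2\,\mathbb E|\nabla^2z_i(x)\nabla F_i(x_t)|^2+2\,\mathbb E|\nabla^2F_i(x_t)G_i(x)|^2\\&\le CK^2\Big(\kappa_i^2+\mathbb E\sum_l\big(\Delta_{il}^2+Y_{il}(x_t)^2\big)R_{il}^2\Big).\end{aligned}$$
The row and column sums of $R\circ R$ are at most $C$, so (5) and (3) give
$$\sum_{i,l}\Delta_{il}^2R_{il}^2\le CK^4\eta n .$$
By Cauchy–Schwarz and Lemma C.1 with $X=\Delta$,
$$\mathbb E\sum_{i,l}Y_{il}(x_t)^2R_{il}^2\le\big(\mathbb E\|Y\|_4^4\big)^{1/2}\big(\mathbb E\|R\|_4^4\big)^{1/2}\le CK^2\sqrt\eta\,n .$$
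Thus $\sum_i\operatorname{Var}\xi_{i,t}\le CK^6\sqrt\eta\,n$ for every $t$. Summing (6) over $i$ with Cauchy–Schwarz bounds the network term by $CK^3\eta^{1/4}n$. $\square$

For a random vector $F(x)$, let $\mathrm{nl}(F)$ be its $L^2$ distance from the affine functions of $x$.

The best affine approximation of $B\varphi(z)$ is $B\,\mathbb E[\varphi(z)x^\top]x$. Row $i$ of the expectation is $\mathbb E[\dot\varphi_iG_i]=\operatorname{Cov}(\dot\varphi_i,G_i)$. Applying (G1) to $\langle G_i,v\rangle$ for unit vectors $v$ shows that this row has norm at most $CK\kappa_i$. So the affine approximation has squared $L^2$ norm at most $CK^2\eta n$.

Moreover, $|\operatorname{tr}B\Delta B^\top|\le C\sqrt n\,\|\Delta\|_F$. Together with Lemma C.3, this gives
$$\big|\mathrm{nl}(B\varphi(z))^2-\operatorname{tr}\operatorname{Cov}(B\varphi(\zeta))\big|\le CK^2\eta^{1/8}n . \tag{7}$$

### C.2 Lipschitz Activations

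We return to the network (1). Fix $\omega\in(0,1]$ and let $\psi_i(s)=\mathbb E\varphi_i(s+\omega\xi)$, with $\xi$ standard normal. With $K=2/\omega$,
$$|\psi_i-\varphi_i|\le2\omega,\qquad|\dot\psi_i|\le2,\qquad|\ddot\psi_i|\le K,\qquad|\psi_i^{(3)}|\le K^2 .$$
Define a smooth network with the same $U$ and $M$, one layer at a time, by
$$\tilde z=Ux+M\tilde\varphi(\tilde z),\qquad\tilde\varphi_i(s)=\psi_i(s)-\alpha_i-\lambda_is,$$
where $\alpha_i=\mathbb E\psi_i(\tilde z_i)$ and $\lambda_i=\mathbb E\dot\psi_i(\tilde z_i)$. By induction $\mathbb E\tilde z=0$, and this network satisfies the hypotheses of App. C.1. From now on, $\kappa_i$ and $\eta$ refer to it.

Let $e_i=\|\tilde z_i-z_i\|_{L^2}\le C$. Since $\mathbb E\varphi_i(z_i)=\mathbb E[z_i\varphi_i(z_i)]=0$ and $\mathbb Ez_i^2=1$,
$$|\alpha_i|+|\mathbb E[\tilde z_i\psi_i(\tilde z_i)]|+|\mathbb E\tilde z_i^2-1|\le C(\omega+e_i).$$
By (4) and Lemma C.2,
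$$|\mathbb E[\tilde z_i\psi_i(\tilde z_i)]-\lambda_i\,\mathbb E\tilde z_i^2|\le CK\kappa_i .$$
As $|\lambda_i|\le2$, it follows that $|\lambda_i|\le C\nu_i$, where $\nu_i=\omega+e_i+K\kappa_i$.

Let $(\zeta,\tilde\zeta)$ be centered Gaussian with the joint covariance of $(z,\tilde z)$. Then $\|\tilde\zeta_i-\zeta_i\|_{L^2}=e_i$ as well, and so
$$\|\tilde\varphi_i(\tilde z_i)-\varphi_i(z_i)\|_{L^2}+\|\tilde\varphi_i(\tilde\zeta_i)-\varphi_i(\zeta_i)\|_{L^2}\le C\nu_i . \tag{8}$$
Because $\tilde z-z=M(\tilde\varphi(\tilde z)-\varphi(z))$, we obtain
$$\sum_{\mathrm{layer}(i)\le\ell+1}e_i^2\le C\sum_{\mathrm{layer}(i)\le\ell}\nu_i^2 .$$
Induction over the layers gives $\sum_i\nu_i^2\le C(\omega^2+K^2\eta)n$.

The two quantities compared in Thm. 3.1 are squares of seminorms dominated by the $L^2$ norm, and these seminorms are at most $C\sqrt n$. By (8), passing to the smooth network changes each quantity by at most $C(\omega+K\sqrt\eta)n$. With (7) and (3), the total error is at most
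$$C\big(\omega+\omega^{-3}\delta^{2^{-L-4}}\big)n .$$
Take $\omega=\delta_*$, or let $\omega\to0$ if $\delta=0$. $\square$

## D Proofs for Sections 3.2 and 3.3

### D.1 Proof of Theorem 3.3

Place the two networks side by side, with output $u-u'$. The combined network has $U$ and $U'$ stacked, the matrix $\mathrm{diag}(M,M')$ in place of $M$, and $(B,-B')$ in place of $B$. It is diffuse with parameters $(2n,L,2\Lambda,\delta)$. We drop the primes and write $\Gamma$ for the correlation matrix of all its neurons.

By Thm. 3.1 and (G3),
$$d_{\rm logit}^2+C\delta_*n\ \ge\ \sum_{q\ge1}\sum_{i,j}\langle B_i,B_j\rangle\,\hat\varphi_i(q)\hat\varphi_j(q)\,\Gamma_{ij}^q .$$
For each $q$, the matrix being summed is positive semidefinite by the Schur product theorem. We may therefore discard all degrees $q<Q$, and also all terms in which neither $i$ nor $j$ lies in $\mathcal J$.

Since $\hat\varphi_i(q)=\hat\sigma_i(q)$ for $q\ge2$, the remaining diagonal terms sum to $\sum_{j\in\mathcal J}|B_j|^2T_j(Q)$. Each remaining off-diagonal pair has $|\Gamma_{ij}|\le r$. By Cauchy–Schwarz in $q$, it contributes at most
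$$\Lambda^2\,T(Q)\,r^{Q-2}\,\Gamma_{ij}^2$$
in absolute value. The claim follows from $\sum_{i,j}\Gamma_{ij}^2\le Cn$. $\square$

### D.2 Proof of Theorem 3.5

**Lemma D.1.** *Every ReLU neuron satisfies $T_i(Q)\le CQ^{-3/2}$. If $|\beta_i|\le\Lambda$, then also $T_i(Q)\ge cQ^{-3/2}$.*

*Proof.* The derivative $\mathbf 1\{s>\beta_i\}$ has Hermite coefficient $\sqrt q\,\hat\sigma_i(q)$ at degree $q-1$. The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner. With (G3), this gives, for $\gamma\in[0,1]$,
$$\sum_{q\ge2}q\,\hat\sigma_i(q)^2(1-\gamma^{q-1})=\int_\gamma^1\frac{e^{-\beta_i^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds .$$
Take $\gamma=1-1/P$ with $P\ge1$. Then $1-\gamma^{q-1}$ is comparable to $\min(1,q/P)$, and so
$$c\,e^{-\beta_i^2}P^{-1/2}\le\sum_{q\ge2}q\,\hat\sigma_i(q)^2\min(1,q/P)\le CP^{-1/2}. \tag{9}$$
The upper bound yields
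$$\sum_{q\ge P}q\,\hat\sigma_i(q)^2\le CP^{-1/2},\qquad\sum_{2\le q<P}q^2\hat\sigma_i(q)^2\le C\sqrt P .$$
The first of these proves $T_i(Q)\le CQ^{-3/2}$.

For the lower bound, put $P=a_1Q$ in (9) and split the sum at $Q$ and $a_2Q$. This gives
$$c(a_1Q)^{-1/2}\le\frac{C}{a_1\sqrt Q}+a_2Q\,T_i(Q)+C(a_2Q)^{-1/2}.$$
Choose first $a_1$ and then $a_2$ large enough to absorb the outer terms. $\square$

*Proof of Thm. 3.5.* We may assume $\varepsilon>0$, by increasing $\delta$ and passing to the limit. For $0<s\le1/\Lambda$, let $N(s)$ count the $j\in\mathcal J$ with $1-\rho_j\ge s$. By salience, these neurons are $(1-s)$-isolated. Thm. 3.3 and Lemma D.1 give
$$N(s)\le Cn\big(\varepsilon^2Q^{3/2}+e^{-(Q-2)s}\big).$$
For $s=v\varepsilon^{4/3}$ with $v\ge1$, choose $Q=2+\lceil v^{1/4}/s\rceil\le4v^{1/4}/s$. Then
$$N(s)\le Cn\big(v^{-9/8}+e^{-v^{1/4}}\big),$$
which is integrable over $v\ge1$. For $v<1$, use $N(s)\le n$. Therefore
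$$\sum_{j\in\mathcal J}(1-\rho_j)\le\Lambda\int_0^{1/\Lambda}N(s)\,ds\le C\varepsilon^{4/3}n .$$

Call a match *close* if its absolute correlation is at least $1-1/(8\Lambda)$. If two teacher neurons were close to the same student neuron, the triangle inequality in $L^2$ would give them absolute correlation at least $1-1/(2\Lambda)$. Salience excludes this.

Assign to each $j$ its best match, with the appropriate sign, whenever that match is close. This defines a partial signed permutation $\Pi$. A matched neuron contributes $2(1-\rho_j)$ to $\mathbb E|z_{\mathcal J}-\Pi z'|^2$, and an unmatched one contributes $1\le8\Lambda(1-\rho_j)$. $\square$

## E Proofs for Section 3.4

Outputs in $\mathbb R^w$ are turned into centered logits by an isometry onto the zero-sum subspace of $\mathbb R^{w+1}$.

*Proof of Prop. 3.6.* Before standardization, the network is
$$h^0=x,\qquad y^\ell=O_\ell(h^{\ell-1}-\mathbb Eh^{\ell-1}),\qquad h^\ell=(y^\ell)_+ .$$
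All these maps are 1-Lipschitz in $x$. By (G1), their covariances have norm at most one and $\mathbb E(y_i^\ell)^4\le C$.

Suppose inductively that $\operatorname{tr}\operatorname{Cov}h^{\ell-1}\ge cw$. Each row of $O_\ell$ is a uniform unit vector independent of the earlier layers. By concentration on the sphere, with high probability $\mathbb Ey^2\ge c$ for every coordinate $y$ of $y^\ell$. Hölder's inequality gives $\mathbb Ey_+=\mathbb E|y|/2\ge c$. Hence
$$\mu=\mathbb Ey_+^2/\mathbb Ey^2\ge c,\qquad\operatorname{Var}y_+\ge\mu^2\,\mathbb Ey^2\ge c,$$
which continues the induction.

The nonzero blocks of $U$, $M$ and $B$ are thus products of isometries and of diagonal matrices with entries in $[c,C]$. This proves the norm bounds and $|B_j|\ge c$. All thresholds are zero.

Up to a bounded factor, each $M_{il}$ is the inner product of the weight row of neuron $i$ with a bounded vector determined by earlier layers. The same holds for the correlation of neuron $i$ with an earlier neuron. For two neurons in one layer it holds after conditioning on one of the two rows, the other being uniform on the unit sphere of its orthogonal complement. By a union bound, all these numbers are $O(\sqrt{\log w/w})$ with high probability. This gives salience and $\delta=O(\log w/w)$. $\square$

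*Proof of Prop. 3.7.* In both parts, the input consists of $w$ independent pairs $(x_j,y_j)$.

(a) For $0<\theta\le1$, take
$$u_j=(x_j)_+,\qquad u_j'=\tfrac12\big[(x_j+\theta y_j)_++(x_j-\theta y_j)_+\big].$$
Both networks are diffuse with $n=2w$, $\Lambda=2$ and $\delta=0$, and all teacher neurons are salient. Since $u_j'-u_j=\frac12(\theta|y_j|-|x_j|)_+$, we have $\varepsilon^2\le C\theta^3$. On the other hand,
$$1-\rho_j=1-(1+\theta^2)^{-1/2}\ge\theta^2/4\ge c\,\varepsilon^{4/3}.$$

(b) By $|s|=2s_+-s$, an absolute value costs one ReLU neuron and skip connections. Let the teacher compute $u_j=|x_j|+|y_j|$. Give the student first-layer preactivations $x_j\pm y_j$ and second-layer preactivations $s_j=|x_j+y_j|-|x_j-y_j|$. Then
$$u_j'=\tfrac12\big(|x_j+y_j|+|x_j-y_j|+|s_j|\big)=\max\{|x_j+y_j|,|x_j-y_j|\}=u_j .$$
All operator norms are independent of $w$. Each teacher neuron has absolute correlation $1/\sqrt2$ with $x_j\pm y_j$, and correlation zero with the even function $s_j$. $\square$

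## F Proof of Corollary 4.1

We may assume $\varepsilon\le1$. Let $L'\le L$ be the depth of the student.

*Claim.* For $0\le s\le\min(L',L-1)$, the conclusions of Thm. 3.5 hold for teacher layer $L-s$ with the bound $C\varepsilon^cn$, using only student neurons in layers $\le L'-s$.

The case $s=0$ is Thm. 3.5. Suppose that the claim holds for $s$, with partial signed permutation $\Pi$. Regard $z^{L-s}$ and $\Pi z'$ as the outputs of the two networks truncated after layers $L-s-1$ and $L'-s-1$, respectively. Their squared distance is at most $C\varepsilon^cn$.

Up to signs and zero rows, all virtual weights of the truncated networks are submatrices of $U,M,U',M'$. So these networks are diffuse. Their outputs need not be centered, but no proof above used centering.

We check that a neuron $j$ in teacher layer $L-s-1$ remains salient. Its new output column is the column $A_j$ of $A$. In an MLP, $V$ vanishes outside the last layer and agrees with $B$ there, so $\|V\|\le\Lambda$. From $M=(I+MD)A$ we get
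$$1/\Lambda\le|B_j|=|VD(I+MD)A_j|\le\Lambda(1+\Lambda)|A_j| .$$
Hence $j$ is salient after enlarging $\Lambda$, and Thm. 3.5 gives the claim for $s+1$.

(a) Take $s=L'$. No student neurons are available, so every $\rho_j$ in that layer is zero. Hence $w\le C\varepsilon^cn$, which gives $\varepsilon\ge c$.

(b) By the claim, all but $C\varepsilon^cn$ neurons of teacher layer $\ell$ have a close match in student layers $\le\ell$. Close matches of distinct teacher neurons are distinct. So the teacher layers below $\ell$ occupy all but $C\varepsilon^cn$ of the student neurons below $\ell$. It follows that all but $C\varepsilon^cn$ neurons of teacher layer $\ell$ are matched within student layer $\ell$. Complete this matching to a signed permutation $\Pi_\ell$. Each added pair contributes at most $4$ to the squared error, which proves the first bound.

Finally, write $y=z^\ell$ and $y'=\Pi_\ell z'^{\,\ell}$. Linear CKA is invariant under $\Pi_\ell$ and equals
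$$\frac{\|\operatorname{Cov}(y,y')\|_F^2}{\|\operatorname{Cov}y\|_F\,\|\operatorname{Cov}y'\|_F}.$$
Since the covariances have bounded operator norm, these three matrices are within $C(\mathbb E|y-y'|^2)^{1/2}$ of one another in Frobenius norm. Also $\|\operatorname{Cov}y\|_F\ge\sqrt w$, because its diagonal entries equal one. The CKA bound follows. $\square$
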